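# Adaptive wavelet density estimation for biased data with unbounded weights in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on a possibly unbounded interval from i.i.d. biased observations. The weight is known, is bounded away from zero, and changes by at most a constant factor over unit distances. It need not be bounded, monotone or smooth. For every such weight and every $1\le p<\infty$, we determine up to constants the minimax $L_p$ risk over Sobolev balls of integer order with a bound on the mean weight, provided that the radius and this bound are not too small. One wavelet estimator attains the rate without logarithmic loss, given only upper bounds for $p$ and for the order. For small $p$ the rate depends explicitly on the distribution of the values of the weight.

**MSC:** 62G07; 62G20; 42C40

**Keywords:** biased data; unbounded weight; Sobolev spaces; wavelet thresholding; minimax rate

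## 1 Introduction

Many sampling schemes select an item with a probability that depends on its value. Instead of copies of a variable $X$ with density $f^X$, one then observes i.i.d. variables $Y_1,\dots,Y_n$ with density

$$f^Y(x)=\frac{g(x)f^X(x)}{\mu},\qquad \mu=Eg(X). \tag{1.1}$$

The weight $g$ is known, $\mu$ is unknown, and $f^X$ is to be estimated. For example, long fibres and long hospital stays are sampled in proportion to their length. Such weights are unbounded, and they put more observations in the tail of $f^X$.

Vardi [1] studied maximum likelihood under length bias in 1982, and Jones [2] studied kernel estimators in 1991. In 2004, Efromovich [3] obtained sharp $L_2$ asymptotics for (1.1). In 2010, Chesneau [4] analysed block thresholding under $L_p$ risk. In 2013, Wang, Wang and Zhou [5, Theorem 3.4] treated hard thresholding on balls of $W_r^N$ with $r<p$ and $N>1/r$. They assume compact support and $0<g_1\le g\le g_2<\infty$, and their resolution levels depend on $N$ and $r$. Their bound is optimal for $p>r(2N+1)$ and has extra logarithmic factors otherwise.

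More is known for direct data, where $g\equiv1$. Donoho et al. [6] treated compact supports. Juditsky and Lambert-Lacroix [7] and Reynaud-Bouret et al. [8] showed that an unbounded support can slow the rate. Goldenshluger and Lepski obtained exact adaptive rates on Nikol'skii classes on $\mathbb R^d$ for $r=p$ [9]. For general indices they obtained rates up to logarithms, also under a tail condition on the density [10]; see [11] for refinements. These results do not describe the effect of oversampling the tail, and we know of no earlier determination of the $L_p$ minimax rate for a general unbounded weight.

In this paper we remove both the compact support and the upper bound on $g$. Multiplying $g$ by a constant does not change the law of $Y$, so we normalise its lower bound to one and assume

$$1\le g(x)\le Kg(y)<\infty\qquad\text{whenever }|x-y|\le1. \tag{1.2}$$

Theorems 3.6 and 4.1 give matching upper and lower bounds for every measurable weight satisfying (1.2), every integer $N\ge1$, $1\le r\le\infty$ and $1\le p<\infty$. They concern Sobolev balls with $\mu\le M$, and the lower bound requires that the radius and $M$ are not too small.

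For instance, suppose that the supporting interval is unbounded and $g(x)$ is of order $(1+|x|)^\gamma$, $\gamma\ge0$. Put $p_\gamma=(2N+1)/(N+1/r+2N\gamma)$ and $N'=N-1/r+1/p$. The minimax rate is then

$$\begin{cases}
n^{-\frac{N(1+\gamma-1/p)}{N+1+\gamma-1/r}}, & p<p_\gamma,\\[2pt]
\big((\ln n)^{2\gamma}/n\big)^{\frac N{2N+1}}, & p=p_\gamma,\\[2pt]
n^{-\frac N{2N+1}}, & p_\gamma<p<r(2N+1),\\[2pt]
(\ln n/n)^{\frac{N'}{2(N-1/r)+1}}, & p\ge r(2N+1).
\end{cases} \tag{1.3}$$

Thus a growing weight shrinks the range of $p$ in which an unbounded support is costly, and can eliminate it. In the setting of [5], our theorem removes all the extra logarithms and the need to know $N$ and $r$. Weights that approach zero are not covered.

Several ingredients have precedents. Thresholds based on local empirical noise levels appear in [7, 8], and Juditsky [12] used data-driven thresholds to avoid logarithmic losses. Our counting rule is a variant of false discovery rate thresholding [13]. In regression, Sobolev balls are known to need no extra logarithm at $p=r(2N+1)$; see [14]. Our central step is a weighted risk bound at one critical exponent (Lemma 3.4), from which the dependence on $g$ follows by interpolation.

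## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Constants may depend on $N,r,p,K,L,M$, on the wavelet, on the integer $m$ of Section 3 and on auxiliary exponents. Except in the examples at the end, they do not depend on $n$, on the density, on its support, or otherwise on $g$.

### 2.1 Wavelets

Fix an integer $N_0$. Let $\varphi,\psi$ be a continuous orthonormal Daubechies scaling function and wavelet, supported in $[0,D]$ with $D\in\mathbb N$, such that $\psi$ is orthogonal to polynomials of degree less than $N_0$.

A *cell of level* $j\ge0$ is an interval $I=2^{-j}[k,k+D)$, $k\in\mathbb Z$. In formulas involving $I$, the letter $j$ denotes its level. Cells with a given level and a given residue $k\bmod D$ partition $\mathbb R$. A cell of level $j$ meets $O(2^{(j'-j)_+})$ cells of level $j'$.

We use the normalisation $\varphi_k(x)=\varphi(x-k)$ and $\psi_I(x)=\psi(2^jx-k)$. Every $v\in L_p$, $1\le p<\infty$, has the expansion

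$$v=\sum_k\alpha_k\varphi_k+\sum_I\beta_I\psi_I,\qquad \alpha_k=\int v\varphi_k,\quad \beta_I=2^j\int v\psi_I, \tag{2.1}$$

which converges in $L_p$ when summed by levels [15]. For an array $z=(z_I)$ put

$$\Sigma z=\sum_Iz_I\psi_I,\qquad |z|_{j,q}=\Big(2^{-j}\sum_{I\text{ of level }j}|z_I|^q\Big)^{1/q},$$

with a supremum when $q=\infty$. Cells of one level have bounded overlap, so

$$\|\Sigma z\|_q\lesssim\sum_j|z|_{j,q},\qquad q\ge1. \tag{2.2}$$

### 2.2 Sobolev space

Let $N\ge1$ be an integer, $1\le r\le\infty$, and let $S$ be a closed interval, possibly unbounded. Define

$$\tilde W_r^N(S,L,M)=\Big\{f\in W_r^N(\mathbb R):\ f\ge0,\ \int f=1,\ \operatorname{supp}f\subset S,\ \|f^{(N)}\|_r\le L,\ \int gf\le M\Big\}.$$

The last condition is automatic when $g\le M$, as in [5].

Until the end of Section 3, $f=f^X$ belongs to this class and $N\le N_0$. We put $v=f/\mu=f^Y/g$, and $\alpha_k,\beta_I$ denote the coefficients of $v$. Note that $1\le\mu\le M$.

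**Lemma 2.1** *We have $\|f\|_\infty\lesssim1$, $\ |\beta_I|\lesssim2^{-j(N-1/r)}\|f^{(N)}\|_{L_r(I)}$ and $|\beta|_{j,r}\lesssim2^{-jN}$.*

*Proof* On a bounded interval $J$, a Taylor polynomial $\pi$ of degree $N-1$ satisfies $|f-\pi|\le|J|^{N-1/r}\|f^{(N)}\|_{L_r(J)}$. If $|J|=1$, then $\|\pi\|_{L_1(J)}\le1+L$, and equivalence of norms on polynomials gives the first claim. Taking $J=I$ and using the vanishing moments gives the second. Summation gives the third. □

### 2.3 Auxiliary lemmas

**Lemma 2.2** (Hoeffding, von Bahr–Esseen and Rosenthal inequalities [16]) *Let $\xi_1,\dots,\xi_n$ be independent.*

(i) *If $|\xi_i|\le c$, then $P(|\sum_i(\xi_i-E\xi_i)|>uc\sqrt n)\le2e^{-u^2/2}$ for $u>0$.*

(ii) *If $E\xi_i=0$ and $q\ge1$, then $E|\sum_i\xi_i|^q\lesssim\sum_iE|\xi_i|^q+\mathbf 1_{\{q>2\}}(\sum_iE\xi_i^2)^{q/2}$.*

The next lemma replaces (2.2) at critical exponents. Its argument is the one used for Oru's interpolation inequality; see [17].

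**Lemma 2.3** *Let $\epsilon>0$, $q_\pm>0$, $q_++q_-=2p$, and let $\omega_\pm$ be positive measurable functions. Then*

$$\int\sqrt{\omega_+\omega_-}\,|\Sigma z|^p\lesssim\sum_\pm\sum_I2^{\pm j\epsilon}|z_I|^{q_\pm}\int_I\omega_\pm .$$

*Proof* Fix $x$. Let $z_j$ be the largest $|z_I|$ over the cells of level $j$ containing $x$, and put $U_\pm=\sum_j2^{\pm j\epsilon}z_j^{q_\pm}$. We may assume $0<U_\pm<\infty$. Then $z_j\le(2^{\mp j\epsilon}U_\pm)^{1/q_\pm}$. One of these bounds decreases geometrically in $j$, the other increases geometrically, and they cross at height $(U_+U_-)^{1/(2p)}$. Hence $|\Sigma z(x)|^p\lesssim(\sum_jz_j)^p\lesssim\sqrt{U_+U_-}$. Now use $\sqrt{\omega_+\omega_-U_+U_-}\le\omega_+U_++\omega_-U_-$ and integrate. □

**Lemma 2.4** *Let $h$ be bounded and integrable on a set $\Omega$, let $b>0$, and let $c\ge0$ be the smallest number for which $\tilde h=(h-c)_+$ satisfies $\int_\Omega\tilde h\le b$. If $v\ge0$ and $\int_\Omega v\le b$, then*

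$$\int_\Omega\Phi(h-\tilde h)\le\int_\Omega\Phi(h-v)$$

*for every even convex $\Phi:\mathbb R\to\mathbb R$ with $\Phi(0)=0$.*

*Proof* Let $\ell\ge0$ be a subgradient of $\Phi$ at $c$, with $\ell=0$ if $c=0$. The convex function $y\mapsto\Phi(h(x)-y)+\ell y$ is minimal on $\mathbb R$ at $h(x)-c$, and hence on $[0,\infty)$ at $\tilde h(x)$. Thus $\Phi(h-\tilde h)\le\Phi(h-v)+\ell(v-\tilde h)$. If $c>0$, then $\int_\Omega\tilde h=b$. So the last term always has a nonpositive integral. □

## 3 Main results

Fix an integer $m\ge4$. For $n\ge2$ put

$$j_1=\lceil2\log_2n\rceil,\qquad T=4\sqrt{\ln n},\qquad \bar g=\min(g,n),$$

$$\hat\alpha_k=\frac1n\sum_{i=1}^n\frac{\varphi_k(Y_i)}{g(Y_i)},\qquad \hat\beta_I=\frac{2^j}n\sum_{i=1}^n\frac{\psi_I(Y_i)}{g(Y_i)},\qquad \hat\mu=\min\Big\{n,\ \frac n{\sum_i1/g(Y_i)}\Big\}.$$

Let $G_I$ be the largest power of two not exceeding $\inf_I\bar g$. By (1.2), $G_I\le\bar g\le2K^DG_I$ on $I$. Let $n_I$ be the number of observations in $I$. Call $I$ *active* if $j\le j_1$ and $n_I\ge m$, and in that case let $\bar n_I$ be the smallest power of two with $\bar n_I\ge n_I$.

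Divide the active cells into *groups* according to the values of $j$, $k\bmod D$, $G_I$ and $\bar n_I$. The quantity

$$\hat s_I=\|\psi\|_\infty\frac{2^j\sqrt{\bar n_I}}{nG_I}$$

is constant on each group. For a group $\Gamma$ with $|\Gamma|$ cells, define the nonincreasing function

$$B_\Gamma(u)=\big(4|\Gamma|e^{-u^2/8}+T^2\big)\mathbf 1_{\{u<T\}},\qquad u\ge0.$$

We *keep* a cell $I\in\Gamma$ if

$$\#\{J\in\Gamma:|\hat\beta_J|\ge|\hat\beta_I|\}\ \ge\ 2B_\Gamma\big(|\hat\beta_I|/(2\hat s_I)\big). \tag{3.1}$$

Set $\hat\beta_I^*=\hat\beta_I$ for kept cells and $\hat\beta^*_I=0$ for all other cells, and let $\hat v=\sum_k\hat\alpha_k\varphi_k+\Sigma\hat\beta^*$.

On each set $\Omega_a=\{2^a\le g<2^{a+1}\}$, $a=0,1,\dots$, put $\tilde v=(\hat v-c_a)_+$, where $c_a\ge0$ is the smallest number for which $\int_{\Omega_a}\tilde v\le2^{-a}$. The function $v=f^Y/g$ satisfies the same mass constraints. Our estimator is

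$$\hat f_n=\hat\mu\,\tilde v. \tag{3.2}$$

It depends only on the data, $g$, the wavelet and $m$.

To describe the rate, put

$$\theta=\frac1{2N+1},\qquad\Delta=N+1-\frac1r,\qquad p_0=\frac{2N+1}{N+1/r}.$$

Then $1<p_0\le3$, $\ p_0<r(2N+1)$ and $1-1/p_0=\theta\Delta$. For $1\le p<p_0$ let $1/w=1/p-1/p_0$ and $\nu=2N\theta w$, and define

$$V(u)=\int_{S\cap\{g<u\}}g^{-\nu}\,dx,\qquad\Psi(u)=n^{N/\Delta}u^{-\nu-1/\Delta},\qquad A_n=1+\inf_{u\ge1}\{V(u)+\Psi(u)\}. \tag{3.3}$$

The number $A_n$ acts as an effective length of the support. The rate is

$$R_n=\begin{cases}n^{-N\theta}A_n^{1/p-1/p_0},&1\le p<p_0,\\ n^{-N\theta},&p_0\le p<r(2N+1),\\ (\ln n/n)^{\frac{N'}{2(N-1/r)+1}},&p\ge r(2N+1).\end{cases} \tag{3.4}$$

The last exponent equals $N\theta$ at $p=r(2N+1)$ and decreases in $p$. So $R_n\gtrsim n^{-N\theta}$ in all cases.

For the proofs, let $Q_I=P(Y_1\in I)$. Cells with $Q_I=0$ have $\beta_I=0$ and are almost surely empty, so we omit them. Put

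$$s_I=\frac{2^j}{G_I}\sqrt{\frac{Q_I}n},\qquad d_I=\min(|\beta_I|,s_I),\qquad\kappa_I=\frac{n_I}{nQ_I}\mathbf 1_{\{I\text{ active}\}},\qquad j_*=\theta\log_2n.$$

On active cells, $\hat s_I\sim\kappa_I^{1/2}s_I$.

**Lemma 3.1**

(i) *Let $2\le q\le\infty$. Then $|s|_{j,q}\lesssim(2^j/n)^{1/2}$ for $j\le j_1$, and $|d|_{j,q}\lesssim(2^j/n)^{1/2}$ for all $j$.*

(ii) *If $p_0<q<r(2N+1)$, there is $\epsilon>0$ such that $|d|_{j,q}\lesssim n^{-N\theta}2^{-\epsilon|j-j_*|}$ for all $j$.*

(iii) *For every cell, $E\kappa_I^m\lesssim1$ and $E|(\kappa_I-1)\beta_I|^m\lesssim d_I^m$.*

*Proof* (i) Let $j\le j_1$. The $Q_I$ of one level sum to $D$, which gives the case $q=2$. If $\inf_Ig\le n$, then $Q_I\lesssim G_I2^{-j}$, because $f$ is bounded. Otherwise $G_I^2>n^2/4\gtrsim2^j$. In both cases $s_I^2\lesssim2^j/n$, which gives $q=\infty$. Hölder's inequality gives the other $q$. For $j>j_1$ it suffices to note that $|\beta|_{j,1}+|\beta|_{j,\infty}\lesssim1$.

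(ii) The assumption says that $\vartheta/r<1/q<\vartheta/r+(1-\vartheta)/2$ at $\vartheta=\theta$, and so this holds for all $\vartheta$ near $\theta$. For such $\vartheta$, write $1/q=\vartheta/r+(1-\vartheta)/q'$ with $2<q'<\infty$. By Hölder's inequality, Lemma 2.1 and (i),

$$|d|_{j,q}\le|\beta|_{j,r}^\vartheta|d|_{j,q'}^{1-\vartheta}\lesssim n^{-N\theta}2^{(N+1/2)(\theta-\vartheta)(j-j_*)}.$$

Use one value $\vartheta>\theta$ for $j\ge j_*$ and one value $\vartheta<\theta$ for $j<j_*$.

(iii) If $n_I\ge m$, then $n_I^m\le m^mn_I(n_I-1)\cdots(n_I-m+1)$. The factorial moment is at most $(nQ_I)^m$, so $E\kappa_I^m\le m^m$. This also gives $E|(\kappa_I-1)\beta_I|^m\lesssim|\beta_I|^m$. It remains to obtain the bound $s_I^m$. We have

$$|\beta_I|\lesssim2^jQ_I/G_I=\sqrt{nQ_I}\,s_I,$$

which suffices when $nQ_I\le1$. If $j>j_1$, then $\beta_I^2\lesssim|\beta_I|\lesssim2^jQ_I/G_I=nG_I2^{-j}s_I^2\le s_I^2$, which also suffices. In the remaining case, $|\kappa_I-1|\le(|n_I-nQ_I|+m)/(nQ_I)$, and Lemma 2.2(ii) gives $E|\kappa_I-1|^m\lesssim(nQ_I)^{-m/2}$. □

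**Lemma 3.2** *There is an event $\mathcal E$ with $P(\mathcal E^c)\lesssim n^{-6}$ on which, for every group $\Gamma$ and every $u>0$,*

$$\#\{I\in\Gamma:|\hat\beta_I^*-\kappa_I\beta_I|>3u\hat s_I\}\le3\min\big(B_\Gamma(u),\ \#\{I\in\Gamma:\kappa_I|\beta_I|>u\hat s_I\}\big). \tag{3.5}$$

*Proof* Fix a level $j\le j_1$ and a residue modulo $D$. Condition on which cell of this partition contains each observation. The groups in the partition are then fixed, and the variables $\xi_I=(\hat\beta_I-\kappa_I\beta_I)/\hat s_I$ of its active cells are independent and centred. Lemma 2.2(i) gives $P(|\xi_I|>u)\le2e^{-u^2/2}$ conditionally.

Let $C_\Gamma(u)=\#\{I\in\Gamma:|\xi_I|>u\}$. By independence, $Ee^{C_\Gamma(u)}\le\exp(4|\Gamma|e^{-u^2/2})$. Hence

$$C_\Gamma(u)\le4|\Gamma|e^{-u^2/2}+T^2$$

except with conditional probability at most $e^{-T^2}$.

Let $\mathcal E$ be the event that this holds for all groups and all integers $1\le u\le T$, and that $|\xi_I|\le T$ for all active cells. There are $D(j_1+1)$ partitions, each with at most $n$ active cells. Therefore

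$$P(\mathcal E^c)\le D(j_1+1)\,n\,(Te^{-T^2}+2e^{-T^2/2})\lesssim n^{-6}.$$

On $\mathcal E$ we have $C_\Gamma(u)\le B_\Gamma(u)$ for all $u>0$. Indeed, $B_\Gamma(u)\ge|\Gamma|$ for $u<1$, $\ \lfloor u\rfloor\ge u/2$ for $1\le u<T$, and $C_\Gamma(u)=0$ for $u\ge T$.

Now work on $\mathcal E$ within one group, scaled so that $\hat s_I=1$.

Suppose that some kept cell has $|\hat\beta_I|>2u$. Let $2u'$ be the smallest such modulus, and let $R=\#\{J\in\Gamma:|\hat\beta_J|\ge2u'\}$. By (3.1), $R\ge2B_\Gamma(u')\ge2C_\Gamma(u')$. So at least $R/2$ of these cells satisfy $\kappa_J|\beta_J|\ge u'>u$. Consequently

$$\#\{I\in\Gamma:|\hat\beta_I^*|>2u\}\le2\,\#\{I\in\Gamma:\kappa_I|\beta_I|>u\}.$$

An error larger than $3u$ requires $|\hat\beta_I^*|>2u$ or $\kappa_I|\beta_I|>u$. This proves the second bound in (3.5).

Similarly, consider the cells that are not kept and have $|\hat\beta_I|>2u$. The one of smallest modulus violates (3.1), so there are at most $2B_\Gamma(u)$ of them. Every other cell with error larger than $3u$ has $|\xi_I|>u$. This proves the first bound. □

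Put $e_I=(\hat\beta_I^*-\kappa_I\beta_I)\mathbf 1_{\mathcal E}$, which vanishes on inactive cells. Write $e=e'+e''$, where $e''$ retains the $\lceil3T^2\rceil$ entries of largest modulus in each group, or all entries if there are fewer. Ties are broken by position. Define

$$z_I=e_I'+(\kappa_I-1)\beta_I,\qquad\text{so that}\qquad\hat\beta^*-\beta=z+e''\ \text{ on }\mathcal E.$$

Integrating (3.5) against $qu^{q-1}du$ over $(0,T)$ gives, for $q\ge1$,

$$\sum_{I\in\Gamma}|e_I|^q\lesssim\sum_{I\in\Gamma}\min(\kappa_I|\beta_I|,T\hat s_I)^q\lesssim\sum_{I\in\Gamma}(1+\kappa_I)^q\min(|\beta_I|,Ts_I)^q. \tag{3.6}$$

For $e'$, the bound (3.5) holds with $4|\Gamma|e^{-u^2/8}$ in place of $B_\Gamma(u)$. Use its second bound for $u\le t$ and its first for $u>t$. For every fixed $H>0$ this gives

$$\sum_{I\in\Gamma}|e_I'|^q\lesssim\sum_{I\in\Gamma}\big[\min(\kappa_I|\beta_I|,t\hat s_I)^q+t^{-H}\hat s_I^q\big]\qquad\text{for all }t\ge1. \tag{3.7}$$

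This inequality holds pathwise, so $t$ may depend on the group and on the data.

Next, put $\delta=1/r-1/2$ and

$$\tau_I=\sqrt n\,G_I2^{-j\Delta}Q_I^\delta,\qquad y_I=\frac{|\beta_I|}{\tau_Is_I}.$$

Since $\tau_Is_I=2^{-j(N-1/r)}Q_I^{1/r}$, Lemma 2.1 gives

$$y_I\lesssim Q_I^{-1/r}\|f^{(N)}\|_{L_r(I)}. \tag{3.8}$$

**Lemma 3.3** *Let $0<\rho<r$ and $\mathcal L_l=\{I:2^l\le\tau_I<2^{l+1}\}$. Then $\sum_{I\in\mathcal L_l}Q_I(1+y_I^\rho)\lesssim1$, uniformly in $l\in\mathbb Z$.*

*Proof* Let $\mathcal A\subset\mathcal L_l$ be finite. Go through its cells in decreasing order of $Q_I$, and select each cell that is disjoint from those already selected. Call the selected family $\mathcal A'$.

Every $J\in\mathcal A$, of level $j'$ say, meets some $I\in\mathcal A'$ with $Q_I\ge Q_J$. For this pair $G_I\sim G_J$ and $\tau_I\sim\tau_J$, so

$$\Delta|j-j'|\le|\delta|\log_2(Q_I/Q_J)+O(1).$$

As $\Delta\ge1$ and $|\delta|\le1/2$, we obtain $Q_J\lesssim4^{-|j-j'|}Q_I$. Only $O(2^{|j-j'|})$ cells of level $j'$ meet $I$. Hence

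$$\sum_{J\in\mathcal A}Q_J\lesssim\sum_{I\in\mathcal A'}Q_I\le1.$$

If $r=\infty$, the $y_I$ are bounded and the proof is complete. If $r<\infty$, apply the same selection to cells with $y_I>y$. By (3.8) they satisfy $Q_I\lesssim y^{-r}\int_I|f^{(N)}|^r$. Since the selected cells are disjoint,

$$\sum_{I\in\mathcal L_l,\ y_I>y}Q_I\lesssim\min(1,y^{-r}).$$

Integrate this against $\rho y^{\rho-1}dy$. □

**Lemma 3.4** *We have $E\|\bar g^{\,2N\theta}\,\Sigma z\|_{p_0}\lesssim n^{-N\theta}$.*

*Proof* Put

$$\rho_\pm=\frac{1\pm1/2}{N+1/r},\qquad q_\pm=\rho_\pm+2(1-\rho_\pm/r),$$

and let $(\rho,q)$ be either pair. Then $\rho/r\le3/4$, $\ \rho<q$ and $1<q<4\le m$. The weights

$$W_I=(nG_I^2)^{1-\rho/r}\,2^{-j(2-\rho(N+1/r))}$$

are constant on groups, and substitution shows that $W_Is_I^q=Q_I\tau_I^{-\rho}$. We claim that

$$E\sum_IW_I|z_I|^q\lesssim1. \tag{3.9}$$

Choose $\rho<\rho'<\min(r,q)$ and put $\epsilon=(\rho'-\rho)/(2q)<1$. For an active cell, define $\hat\tau_I$ like $\tau_I$, with $\bar n_I/n$ in place of $Q_I$. It is constant on groups, and $\hat\tau_I\sim\kappa_I^\delta\tau_I$.

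Apply (3.7) with $t=\max(1,\hat\tau_I^{-\epsilon})$ and $H=\rho'/\epsilon$, and write $t_I=\max(1,\tau_I^{-\epsilon})$. Because $1/2-\epsilon\delta\in[0,1]$ and $q/2+\rho'\delta\in[0,q]$,

$$t\hat s_I\lesssim(1+\kappa_I)t_Is_I,\qquad t^{-H}\hat s_I^q\lesssim(1+\kappa_I)^q\min(1,\tau_I^{\rho'})s_I^q.$$

Multiply by $W_I$, sum over the groups and take expectations. Lemma 3.1(iii) controls both the factors $1+\kappa_I$ and the term $(\kappa_I-1)\beta_I$. We get

$$E\sum_IW_I|z_I|^q\lesssim\sum_IQ_I\tau_I^{-\rho}\big[\min(\tau_Iy_I,t_I)^q+\min(1,\tau_I^{\rho'})\big].$$

If $\tau_I\ge1$, the summand is at most $2Q_I\tau_I^{-\rho}$. If $\tau_I<1$, then $\min(\tau_Iy_I,t_I)^q\le(\tau_Iy_I)^{\rho'}\tau_I^{-\epsilon q}$, so the summand is at most $Q_I\tau_I^{(\rho'-\rho)/2}(1+y_I^{\rho'})$. By Lemma 3.3, the contribution of $\mathcal L_l$ decays geometrically in $|l|$. This proves (3.9).

Finally, apply Lemma 2.3 with $1/2$ as its $\epsilon$ and with $\omega_\pm=(n\bar g^2)^{1-\rho_\pm/r}$. We have $q_++q_-=2p_0$ and $\sqrt{\omega_+\omega_-}=(n\bar g^2)^{N\theta p_0}$. Moreover, $2^{\pm j/2}\int_I\omega_\pm\lesssim W_I$ for the corresponding pair. Thus (3.9) gives $E\int(n\bar g^2)^{N\theta p_0}|\Sigma z|^{p_0}\lesssim1$, and Jensen's inequality finishes the proof. □

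**Lemma 3.5** *Let $1\le p\le m-1$.*

(i) *If $p<r(2N+1)$, then $E\|\Sigma e''\|_p\lesssim n^{-N\theta}$.*

(ii) *If $p_0\le p<r(2N+1)$, then $E\|\Sigma z\|_p\lesssim n^{-N\theta}$.*

(iii) *If $p\ge r(2N+1)$, then $E\|\Sigma(z+e'')\|_p\lesssim R_n$.*

*Proof* (i) Choose $q\le m$ with $\max(p,p_0)<q<r(2N+1)$. Each level contains $O(\ln^2n)$ groups, and hence $O(\ln^3n)$ nonzero entries of $e''$. Hölder's inequality, (3.6) and Lemma 3.1 give

$$E|e''|_{j,p}\lesssim(2^{-j}\ln^3n)^{1/p-1/q}\,T\,n^{-N\theta}2^{-\epsilon|j-j_*|}.$$

The sum $\sum_j2^{-j(1/p-1/q)-\epsilon|j-j_*|}$ is $O(n^{-c})$ for some $c>0$. This absorbs the logarithms, and (2.2) applies.

(ii) The case $p=p_0$ follows from Lemma 3.4. Let $p>p_0$ and $p\ge2$. Take $\epsilon$ from Lemma 3.1(ii), and use (3.7) with $t=2^{\epsilon|j-j_*|/2}$. If $H$ is large enough, Lemma 3.1 gives

$$E|z|_{j,p}\lesssim t|d|_{j,p}+t^{-H/p}(2^j/n)^{1/2}\lesssim n^{-N\theta}2^{-\epsilon|j-j_*|/2}.$$

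Sum over $j$. If $p_0<p<2$, use $\|\cdot\|_p\le\|\cdot\|_{p_0}+\|\cdot\|_2$ and the two cases already proved.

(iii) Put $\bar z=z+e''$ and $\lambda=\sqrt{\ln n/n}$. By (3.6) and Lemma 3.1, at every level,

$$E\sum_{I\text{ of level }j}|\bar z_I|^q\lesssim\sum_{I\text{ of level }j}\min(|\beta_I|,\lambda2^{j/2})^q,\qquad1\le q\le m. \tag{3.10}$$

Suppose first that $p>r(2N+1)$. Since $|\beta|_{j,p}\le2^{j(1/r-1/p)}|\beta|_{j,r}$, Lemma 2.1 yields

$$E|\bar z|_{j,p}\lesssim\min\big(2^{-jN'},\ \lambda^{1-r/p}2^{j(p-r(2N+1))/(2p)}\big).$$

The first bound decreases geometrically and the second increases geometrically. They agree when $2^{-j(N-1/r+1/2)}=\lambda$, where both equal $R_n$. So (2.2) gives the claim.

Now let $p=r(2N+1)$. We use the following weak-type estimate, of the kind studied in [18]:

$$\sum_{I:\ |\beta_I|>y2^{j/2}}2^{j(p/2-1)}\lesssim y^{-r},\qquad y>0. \tag{3.11}$$

To prove it, note that by Lemma 2.1 each cell in the sum satisfies $2^{j(p/2-1)}\lesssim y^{-r}\int_I|f^{(N)}|^r$. From a finite family of such cells, select disjoint cells greedily, from the finest level to the coarsest. Every cell of the family meets a selected cell of the same or a finer level. A selected cell meets $O(1)$ cells at its own level and at each coarser level. As $p>2$, the sum over the family is at most a constant times the sum over the selected cells, which is $O(y^{-r})$ by disjointness.

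Take $q=p\mp1$, so that $r<q\le m$. By (3.10) and (3.11),

$$E\sum_I2^{\pm j/2-j}|\bar z_I|^q\lesssim\sum_I2^{j(p/2-1)}\min(2^{-j/2}|\beta_I|,\lambda)^q\lesssim\int_0^\lambda y^{q-1-r}dy\lesssim\lambda^{q-r}.$$

Lemma 2.3 with $\epsilon=1/2$, $q_\pm=p\mp1$ and $\omega_\pm=\lambda^{r-q_\pm}$ now gives $E\|\Sigma\bar z\|_p^p\lesssim\lambda^{p-r}=R_n^p$. □

**Theorem 3.6** *Let $g$ satisfy (1.2), and let $\hat f_n$ be given by (3.2). Let $1\le N\le N_0$ be an integer, $1\le r\le\infty$ and $1\le p\le m-1$. Then, for every closed interval $S$, all $L,M$ and all $n\ge2$,*

$$\sup_{f^X\in\tilde W_r^N(S,L,M)}E\|\hat f_n-f^X\|_p\le CR_n,$$

*where $R_n$ is defined in (3.4). The constant $C$ depends only on $N,r,p,K,L,M,m$ and the wavelet.*

*Proof* *Step 1: the scaling coefficients.* Put $Z_0=\sum_k(\hat\alpha_k-\alpha_k)\varphi_k$. For $I=[k,k+D)$, the variables $G_I\varphi_k(Y_i)/g(Y_i)$ are uniformly bounded and vanish unless $Y_i\in I$. Lemma 2.2(ii) gives

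$$E|G_I(\hat\alpha_k-\alpha_k)|^q\lesssim Q_In^{-\min(q/2,\,q-1)}.$$

Sum over $k$ and use $1-1/p_0=\theta\Delta\ge N\theta$. This yields

$$E\|\bar gZ_0\|_q\lesssim n^{-N\theta},\qquad p_0\le q<\infty. \tag{3.12}$$

On $\mathcal E$ we have $\hat v-v=Z_1+Z_2$, where $Z_1=Z_0+\Sigma z$ and $Z_2=\Sigma e''$.

*Step 2: the case $p\ge p_0$.* Apply Lemma 2.4 on each $\Omega_a$ with $\Phi(y)=(|y|-t)_+^p$, and then use the triangle inequality. For every union $\Omega$ of sets $\Omega_a$ and every $t\ge0$, we get

$$\big\|(|\tilde v-v|-2t)_+\big\|_{L_p(\Omega)}\le2\big\|(|\hat v-v|-t)_+\big\|_{L_p(\Omega)}. \tag{3.13}$$

Take $\Omega=\mathbb R$ and $t=0$. For $p\ge p_0$, (3.12) and Lemma 3.5 give

$$E\big(\|\tilde v-v\|_p\mathbf 1_{\mathcal E}\big)\lesssim R_n. \tag{3.14}$$

*Step 3: the case $p<p_0$.* We prove (3.14) in this case too. Put $U=\|\bar g^{\,2N\theta}Z_1\|_{p_0}$. By Lemma 3.4 and (3.12), $EU\lesssim n^{-N\theta}$. Let $u\in[1,n]$ be a power of two, and work on $\mathcal E$.

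On $\{g<u\}$ we have $\bar g=g$. Also, $\hat v-v$ vanishes outside $S+[-D,D]$ almost surely. By (3.13) with $t=0$ and Hölder's inequality,

$$\|\tilde v-v\|_{L_p(\{g<u\})}\lesssim U\,(2D+V(u))^{1/w}+\|Z_2\|_p. \tag{3.15}$$

On $\{g\ge u\}$, the integral of $\tilde v+v$ is at most $3/u$, and the $L_{p_0}$ norm of $Z_1$ is at most $u^{-2N\theta}U$. Split $|\tilde v-v|$ at height $2t$. Use the integral bound for the lower part, and use (3.13) with $(|Z_1|-t)_+^p\le t^{p-p_0}|Z_1|^{p_0}$ for the upper part. For every $t>0$,

$$\|\tilde v-v\|_{L_p(\{g\ge u\})}\lesssim t^{1-1/p}u^{-1/p}+t^{1-p_0/p}(u^{-2N\theta}U)^{p_0/p}+\|Z_2\|_p.$$

Let $\eta=(1-1/p)/(1-1/p_0)\in[0,1)$. Balancing the first two terms gives

$$\|\tilde v-v\|_{L_p(\{g\ge u\})}\lesssim u^{-(1-\eta)}(u^{-2N\theta}U)^\eta+\|Z_2\|_p. \tag{3.16}$$

Since $1/w=(1-\eta)\theta\Delta$, we have

$$u^{-(1-\eta)-2N\theta\eta}\,n^{-N\theta\eta}=n^{-N\theta}\Psi(u)^{1/w}.$$

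Take expectations in (3.15) and (3.16), using Jensen's inequality and Lemma 3.5(i). Then

$$E\big(\|\tilde v-v\|_p\mathbf 1_{\mathcal E}\big)\lesssim n^{-N\theta}\big(1+V(u)+\Psi(u)\big)^{1/w}.$$

For an arbitrary $u\ge1$, apply this to the largest power of two $u'\le\min(u,n)$. We have $V(u')\le V(u)$ and $\Psi(u')\lesssim\Psi(u)+\Psi(n)$. Moreover $\Psi(n)\le1$, because $\nu\ge2N/\Delta$. Taking the infimum over $u$ proves (3.14).

*Step 4: the normalising constant.* We always have $\|\tilde v\|_1\le2$ and $\|\tilde v\|_\infty\le\|\hat v\|_\infty\lesssim n^2$. Thus $\|\hat f_n-f\|_p\lesssim n^3$, and we may assume $n\ge2M$.

Let $\bar\xi=n^{-1}\sum_i1/g(Y_i)$. It has mean $1/\mu\ge1/M$ and variance at most $1/n$. By Lemma 2.2(i), the event $\mathcal E'=\{\bar\xi\ge1/(2M)\}$ fails with probability at most $2e^{-n/(8M^2)}$. On $\mathcal E'$ we have $\hat\mu=1/\bar\xi\le2M$ and

$$\hat f_n-f=\hat\mu(\tilde v-v)+\hat\mu(1/\mu-\bar\xi)f.$$

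Therefore $E\|\hat f_n-f\|_p\lesssim R_n+n^{-1/2}+n^3P\big((\mathcal E\cap\mathcal E')^c\big)\lesssim R_n$. □

## 4 Optimality

We now show that $R_n$ is the minimax rate for each individual weight. The class must be large enough to allow perturbations. Fix a smooth density $f_0$ supported in $[0,1]$ with $f_0\ge1$ on $[1/4,3/4]$, and put $L_0=\|f_0^{(N)}\|_r+1$.

**Theorem 4.1** *Let $g$ satisfy (1.2), let $N\ge1$ be an integer, $1\le r\le\infty$ and $1\le p<\infty$. Suppose that $S\supset[0,1]$, $L\ge L_0$ and $M\ge2\sup_{[0,1]}g$. There are $c_0>0$ and $n_0$, depending only on $N,r,p,K,M$, such that for $n\ge n_0$*

$$\inf_{\hat f}\ \sup_{f^X\in\tilde W_r^N(S,L,M)}E\|\hat f-f^X\|_p\ge c_0R_n,$$

*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

*Proof* Denote the minimax risk by $\mathcal R$. We use the methods of Assouad and Fano [19].

Let $f,\tilde f$ belong to the class, with $\tilde f>0$ wherever they differ, and let $\mu,\tilde\mu$ be their mean weights. The $\chi^2$ divergence between the corresponding laws of $Y_1$ satisfies

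$$\chi^2=\frac{\tilde\mu}{\mu^2}\Big(2\mu-\tilde\mu+\int\frac{g(f-\tilde f)^2}{\tilde f}\Big)-1\le M\int\frac{g(f-\tilde f)^2}{\tilde f}. \tag{4.1}$$

Fix a smooth $\zeta\ne0$ supported in $(0,1)$ with $\int\zeta=0$ and $|\zeta|\le1$. Let $\mathcal K=\{k\in\mathbb Z:[k,k+1]\subset S\}$.

*Step 1: a hypercube adapted to the weight.* Let $\Lambda\subset\mathcal K$ be finite, and let positive numbers $F_k$, $k\in\Lambda$, satisfy

$$\sum_{k\in\Lambda}F_k=1,\qquad F_k^\Delta\ge g(k)n^{-N}. \tag{4.2}$$

Put

$$h_k=\Big(\frac{F_k^{1-2/r}}{ng(k)^2}\Big)^\theta,\qquad b_k=h_k^NF_k^{1/r}=F_k^{1/p_0}\big(ng(k)^2\big)^{-N\theta}.$$

By (4.2), $b_k\le F_k/g(k)$, and hence $h_k\le1$. Place $\lfloor1/h_k\rfloor$ disjoint open intervals $J_{ki}$ of length $h_k/2$ in $k+[1/4,3/4]$. Let $\zeta_{ki}$ be $\zeta$ transferred to $J_{ki}$ by an affine change of variable. For $\sigma_{ki}\in\{0,1\}$ and a small $c\in(0,1/2]$, define

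$$f_\sigma=\Big(1-c\sum_k\frac{F_k}{g(k)}\Big)f_0+c\sum_k\frac{F_k}{g(k)}f_0(\cdot-k)+c^2\sum_{k,i}\sigma_{ki}b_k\zeta_{ki}.$$

This is a density supported in $S$, and $f_\sigma\ge cF_k/(2g(k))$ on $J_{ki}$. Since $b_kh_k^{-N}=F_k^{1/r}$,

$$\|f_\sigma^{(N)}\|_r\le\|f_0^{(N)}\|_r+O(c),\qquad\int gf_\sigma\le M/2+2cK.$$

So all $f_\sigma$ belong to the class when $c$ is small.

If two indices $\sigma$ differ only at $(k,i)$, then (4.1) is at most

$$MKc^3g(k)^2b_k^2h_k/F_k=MKc^3/n.$$

For small $c$, the corresponding laws of the whole sample are therefore within total variation distance $1/2$.

The restriction of $f_\sigma$ to $J_{ki}$ depends only on $\sigma_{ki}$. Given $\hat f$, let $\hat\sigma_{ki}$ indicate the nearer of the two restrictions in $L_p(J_{ki})$. With $\ell_{ki}=2^{-p}\|c^2b_k\zeta_{ki}\|_p^p$ and $\ell=\sum_{k,i}\ell_{ki}\sim\sum_kb_k^p$,

$$\|\hat f-f_\sigma\|_p\ge\Big(\sum_{k,i}\ell_{ki}\mathbf 1_{\{\hat\sigma_{ki}\ne\sigma_{ki}\}}\Big)^{1/p}\ge\ell^{1/p-1}\sum_{k,i}\ell_{ki}\mathbf 1_{\{\hat\sigma_{ki}\ne\sigma_{ki}\}}.$$

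Under the uniform prior on $\sigma$, each indicator has mean at least $1/4$. Hence

$$\mathcal R\gtrsim\Big(\sum_{k\in\Lambda}b_k^p\Big)^{1/p}. \tag{4.3}$$

For $n\ge M$ we may take $\Lambda=\{0\}$ and $F_0=1$. This gives $\mathcal R\gtrsim n^{-N\theta}$ and settles the case $p_0\le p<r(2N+1)$.

*Step 2: the case $p<p_0$.* Call a finite nonempty set $\Lambda\subset\mathcal K$ *admissible* if

$$V_\Lambda:=\sum_{k\in\Lambda}g(k)^{-\nu}\le\min_{k\in\Lambda}\Psi(g(k)).$$

For such a set, $F_k=g(k)^{-\nu}/V_\Lambda$ satisfies (4.2), and $b_k^p=n^{-N\theta p}V_\Lambda^{p/w}F_k$. Let $V^*$ be the supremum of $V_\Lambda$ over admissible sets. By (4.3),

$$\mathcal R\gtrsim n^{-N\theta}(V^*)^{1/w}.$$

The set $\{0\}$ is admissible, so $M^{-\nu}\le V^*\le\Psi(1)$. It remains to prove $A_n\lesssim1+V^*$.

If $\Psi(1)\le V^*+1$, take $u=1$ in (3.3). Otherwise choose $u_0>1$ with $\Psi(u_0)=V^*+1$. Then

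$$\sum_{k\in\mathcal K:\ g(k)\le u_0}g(k)^{-\nu}\le V^*.$$

Indeed, each term is at most one. If the inequality failed, some finite subsum would lie in $(V^*,V^*+1]$, and its index set would be admissible, a contradiction.

Take $u=\max(1,u_0/K)$. The intervals $[k,k+1]$, $k\in\mathcal K$, cover $S$ except for a set of length at most two. By (1.2), $V(u)\le2+K^\nu V^*$. Also $\Psi(u)\le K^{\nu+1/\Delta}(V^*+1)$. Thus $A_n\lesssim1+V^*$.

*Step 3: the case $p\ge r(2N+1)$.* Let $h=(\ln n/n)^{1/(2(N-1/r)+1)}$ and $J=\lfloor1/h\rfloor$. Transfer $\zeta$ to $J$ disjoint intervals of length $h/2$ in $[1/4,3/4]$, obtaining $\zeta_1,\dots,\zeta_J$.

For small $c$, the densities $f_i=f_0+ch^{N-1/r}\zeta_i$ belong to the class, and their mutual $L_p$ distances are of order $h^{N'}=R_n$. By (4.1), the Kullback–Leibler divergence of the sample law under $f_i$ from that under $f_0$ is at most $M^2c^2\ln n$. This is at most $\frac1{10}\ln J$ when $c$ is small and $n$ is large. By Fano's inequality, every estimator of $i$ has average error probability at least $9/10-\ln2/\ln J\ge1/2$. Hence $\mathcal R\gtrsim R_n$. □

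Under the assumptions of Theorems 3.6 and 4.1, we obtain the following conclusions.

(i) *Bounded support.* Letting $u\to\infty$ in (3.3) gives $A_n\le1+|S|$. The rate is thus $n^{-N/(2N+1)}$ for all $p<r(2N+1)$, and $(\ln n/n)^{N/(2N+1)}$ at $p=r(2N+1)$. The estimator does not use the location or the length of $S$. In particular, both extra logarithmic factors in [5, Theorem 3.4] can be removed.

(ii) *Polynomial weights.* Let $S$ be unbounded and $g(x)\sim(1+|x|)^\gamma$, and let $p<p_0$. If $\gamma=0$, then $A_n\sim n^{N/\Delta}$. If $\gamma>0$, then for large $u$ the integral $V(u)$ is of order $u^{1/\gamma-\nu}$, $\ln u$ or $1$, according as $\gamma\nu<1$, $\gamma\nu=1$ or $\gamma\nu>1$. These are the cases $p<p_\gamma$, $p=p_\gamma$ and $p>p_\gamma$. In them, $A_n$ is of order $n^{N(1-\gamma\nu)/(\Delta+\gamma)}$, $\ln n$ and $1$, respectively. Substitution in (3.4) proves (1.3), including the logarithm at $p=p_\gamma$.

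(iii) *Length bias away from zero.* If $\gamma\ge1$, then $p_\gamma<1$ unless $\gamma=N=1$ and $r=\infty$. Apart from that exception at $p=1$, an unbounded support gives the same rate as a bounded one for every $1\le p<\infty$. After an affine change of variable, this covers $g(x)=x$ on $[x_0,\infty)$ with $x_0>0$.

(iv) *The $L_1$ risk.* For $p=1$, (3.4) becomes

$$R_n\sim\inf_{u\ge1}\big\{n^{-N\theta}(1+V(u))^{\theta\Delta}+1/u\big\}.$$

This tends to zero exactly when $V(u)<\infty$ for every $u$. In view of (1.2), a uniformly $L_1$-consistent estimator on an unbounded interval $S$ therefore exists if and only if $g(x)\to\infty$ as $|x|\to\infty$ in $S$.
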